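# The limits of data-driven weights for univariate nearest neighbour classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret of a weighted nearest neighbour classifier with a real-valued feature can be reduced by choosing its weight vector from the data, one vector being used at all test points. Regret is measured on a compact interval where the feature density is positive and the prior-weighted class densities are twice continuously differentiable and cross transversally at $p$ points, with nonzero leading bias. The effective number of neighbours is at most $n/\log^3n$. For nonincreasing weights, the best possible regret is $n^{-9/10+o(1)}$, compared with the order $n^{-4/5}$ for deterministic weights. For the unweighted $k$-nearest neighbour classifier, it is $n^{-43/50+o(1)}$ when $p=1$, of order $n^{-4/5}/\log n$ when $p=2$, and of order $n^{-4/5}$ when $p\ge3$. We also find the rates for the optimally weighted and geometric bagged classifiers, which are slower than those of the unweighted classifier when $p\le2$. The lower bounds apply even to an oracle that knows the populations. An explicit selector attains them when the densities have five continuous derivatives.

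*Key words and phrases.* Bagging, classification, nearest neighbours, persistence exponents, tuning parameter selection.

## 1. Introduction

A weighted nearest neighbour classifier ranks the training points by their distance from a test point, and takes a weighted vote of their labels. In practice the weights, or at least the number of neighbours, are chosen from the training data. The sharpest theory treats them as fixed in advance.

Samworth (2012) expanded the regret of these classifiers uniformly over a large class of deterministic nonnegative weights, and identified the optimal ones. In dimension one, the best regret is of order $n^{-4/5}$. The optimal weights multiply the regret of the $k$-nearest neighbour classifier by about $0.94$, and bagging multiplies it by about $1.18$. Remarks following equations (2.10) and (3.5) of that paper state that these ratios persist for any data-driven $\hat k$ in a wide polynomial range.

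Our first aim is to find the smallest regret that any data-driven choice of weights can achieve in dimension one. Under the conditions of Section 2, the answer is given in Table 1, where $p$ is the number of points in the Bayes decision boundary. Learning nonincreasing weights improves the exponent from $4/5$ to $9/10$, and no further.

**Table 1.** *Order of the regret under the best sample-dependent choice of weights. The constant $\theta^*\in[1/4,5/12]$ is defined in Section 3.*

| Weights | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Nonnegative | $o(n^{-1})$ | $o(n^{-1})$ | $o(n^{-1})$ |
| Nonincreasing | $n^{-9/10+o(1)}$ | $n^{-9/10+o(1)}$ | $n^{-9/10+o(1)}$ |
| Unweighted | $n^{-43/50+o(1)}$ | $n^{-4/5}/\log n$ | $n^{-4/5}$ |
| Optimally weighted | $n^{-4/5-2\theta^*/15+o(1)}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| Bagged (geometric) | $n^{-33/40+o(1)}$ | $n^{-4/5}$ | $n^{-4/5}$ |

Our second aim is to attain these bounds without knowing the populations. Section 4 does this for the last four rows, given up to five continuous derivatives. As a consequence, when $p\le2$ there is a data-driven $\hat k\in[n^{2/3},n^{4/5}]$ for which both regret ratios above tend to infinity. The two remarks therefore fail in dimension one, although the theorems for deterministic weights are unaffected. Our results are asymptotic, and we make no claim about higher dimensions or about the performance actually achieved by cross-validation. Proofs are in the Appendix.

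Hall, Park and Samworth (2008) obtained the regret expansion for deterministic $k$. Cannings, Berrett and Samworth (2020) let $k$ vary with the feature density, and thereby extend the usual rate to unbounded domains. Faster rates were obtained with signed weights by Samworth (2012) and by Okuno and Shimodaira (2020). Hall and Kang (2005) found that the optimal bandwidths of a univariate kernel classifier can change order because two deterministic biases cancel. The mechanism here is different, since the weights cancel the realised noise. Random and sample-wise optimal bandwidths in density estimation are studied by Hall and Marron (1991), Hall (1993) and Devroye and Lugosi (2000). To our knowledge, the sharp rates in Table 1 are new.

Our exponents involve probabilities that a Gaussian process keeps one sign for a long time. We use the persistence exponent $1/4$ of Sinai (1992), and the exponent $3/16$ for the process that Dembo et al. (2002) associated with random polynomials. The latter was found by Poplavskyi and Schehr (2018) and proved by FitzGerald, Tribe and Zaboronski (2022). Lemma 8 uses the drift argument of Aurzada and Dereich (2013). Lemma 9 is inspired by the theory of points of increase of random walks [Peres (1996)]. The convex hull step in the proof of Theorem 1 is related to results of Kabluchko, Vysotsky and Zaporozhets (2017).

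## 2. Main results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R\times\{1,2\}$, with $\mathbb P(Y_1=1)=\pi\in(0,1)$ and class densities $f_1,f_2$. Put
$$\bar f=\pi f_1+(1-\pi)f_2,\qquad \psi=\pi f_1-(1-\pi)f_2,\qquad \mu=\psi/\bar f.$$
Let $\xi_i=1$ if $Y_i=1$ and $\xi_i=-1$ otherwise, so that $\mathbb E(\xi_i\mid X_i)=\mu(X_i)$. We assume the following.

**(A.1)** The set $\mathcal R$ is a compact interval. On an open interval containing it, $f_1$ and $f_2$ are twice continuously differentiable and $\bar f>0$.

**(A.2)** The set $\mathcal S=\{x\in\mathcal R:\psi(x)=0\}$ consists of $p\ge1$ interior points $z_1,\dots,z_p$ of $\mathcal R$, at each of which $\psi'\neq0$.

**(A.3)** We have $\psi''(z_l)\ne0$ for at least one $l$.

Condition (A.3) is the condition $B_2>0$ of Samworth (2012). For large $\mathcal R$, normal populations with distinct means, equal variances and $\pi\ne1/2$ give an example with $p=1$. Centred normal populations with unequal variances and $\pi=1/2$ give one with $p=2$.

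Write $\xi_{(i)}(x)$ for the sign attached to the $i$th nearest neighbour of $x$. The classifier $\hat C_{\mathbf w}$ assigns $x$ to class 1 if the *vote* $\sum_iw_i\xi_{(i)}(x)$ is nonnegative, and to class 2 otherwise. The normalisation of $\mathbf w$ is immaterial. The Bayes classifier chooses class 1 where $\psi\ge0$, so the regret given the training sample is
$$L(\mathbf w)=\int_{\mathcal R}|\psi(x)|\,\mathbf 1\{\hat C_{\mathbf w}(x)\ne C^{\rm Bayes}(x)\}\,dx.$$
For a set $\mathcal W$ of weight vectors, define the *oracle regret*
$$\Gamma_n(\mathcal W)=\mathbb E\min_{\mathbf w\in\mathcal W}L(\mathbf w).$$
There are finitely many threshold functions on $\{-1,1\}^n$, so the minimum is effectively over a finite set. Every selector $\hat{\mathbf w}\in\mathcal W$ has regret $\mathbb EL(\hat{\mathbf w})\ge\Gamma_n(\mathcal W)$, even if it uses the true populations.

Let $\mathcal W^+$ be the set of probability vectors with $w_i=0$ for $i>n/\log^3n$, and let $\mathcal W^\downarrow$ be the set of its nonincreasing members. The restriction on the support slightly strengthens the usual requirement $k/n\to0$.

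**Theorem 1.** *Assume (A.1)–(A.3). Then, for every $p\ge1$,*
$$\Gamma_n(\mathcal W^\downarrow)=n^{-9/10+o(1)}\qquad\text{and}\qquad\Gamma_n(\mathcal W^+)=o(n^{-1}).$$

The upper bound for $\mathcal W^\downarrow$ uses only mixtures of $k$-nearest neighbour weights with $n^{3/5}\le k\le n^{4/5}$. These satisfy the inequalities defining the class $W_{n,1/5}$ of Samworth (2012), so the gain is due entirely to dependence on the data.

Informally, the exponent arises as follows. The oracle mixes values of $k$ so that the vote vanishes on $\mathcal S$. Values below $n^{3/5}$ do not help, because their votes oscillate within the region of width $n^{-2/5}$ that needs correcting. With probability about $(n^{3/5}/n^{4/5})^{1/2}=n^{-1/10}$, the votes at a boundary point have one sign for all larger $k$. The conditional regret then stays near $n^{-4/5}$.

## 3. The unweighted, optimally weighted and bagged classifiers

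For a profile $g$ and $k\ge1$, let $w_i(k)=\int_{i-1}^ig(u/k)\,du$. We consider
$$g^{\rm nn}(u)=\mathbf 1\{u\le1\},\qquad g^{\rm ownn}(u)=(1-u^2)_+,\qquad g^{\rm bnn}(u)=e^{-u}.$$
For integer $k$, the first profile gives the $k$-nearest neighbour classifier, and the second gives the optimal weights (1.1) of Samworth (2012) with $d=1$. The third gives the geometric form (3.3) of the bagged classifier in that paper, with resampling fraction $1-e^{-1/k}$. Let $\Gamma_n^{\rm nn}$, $\Gamma_n^{\rm ownn}$ and $\Gamma_n^{\rm bnn}$ be the oracle regrets over $k\in[1,n/\log^3n]$.

For a standard Brownian motion $U$, the process
$$Z(t)=e^{-t/2}\int_0^\infty g(ue^{-t})\,dU(u)\tag{1}$$
is stationary and Gaussian. For the three profiles, its correlations at lag $t\ge0$ are respectively
$$e^{-t/2},\qquad \tfrac14(5e^{-t/2}-e^{-5t/2}),\qquad \operatorname{sech}(t/2).\tag{2}$$
These are positive, so Slepian's inequality and subadditivity show that the persistence exponent
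$$\theta=-\lim_{T\to\infty}T^{-1}\log\mathbb P(Z>0\text{ on }[0,T])$$
exists. Let $\theta^*$ be its value for $g^{\rm ownn}$. We have no closed form for $\theta^*$, but Lemma 8 gives $1/4\le\theta^*\le5/12$.

**Theorem 2.** *Assume (A.1)–(A.3).*

*(i) If $p=1$, then*
$$\Gamma_n^{\rm nn}=n^{-43/50+o(1)},\qquad\Gamma_n^{\rm ownn}=n^{-4/5-2\theta^*/15+o(1)},\qquad\Gamma_n^{\rm bnn}=n^{-33/40+o(1)}.$$

*(ii) If $p=2$, then $\Gamma_n^{\rm nn}\asymp n^{-4/5}/\log n$, while $\Gamma_n^{\rm ownn}\asymp\Gamma_n^{\rm bnn}\asymp n^{-4/5}$.*

*(iii) If $p\ge3$, then all three oracle regrets are of exact order $n^{-4/5}$.*

*The conclusions remain true if $k$ is restricted to the integers in $[n^{2/3},n^{4/5}]$.*

The middle exponent in (i) lies in $[5/6,77/90]$, so the three rates are strictly ordered and the unweighted classifier is the fastest. The three cases reflect the behaviour of $p$-dimensional Brownian motion, which hits points when $p=1$, comes arbitrarily close to them when $p=2$, and is transient when $p\ge3$.

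Here is an informal account of (i). If $K$ is the smallest useful value of $k$, the oracle regret is about $n^{-4/5}(K/n^{4/5})^\theta$. For the two Lipschitz profiles, the vote is essentially monotone in $x$ near $z_1$ once $k\gg n^{2/3}$, so $K=n^{2/3}$.

The unweighted vote is rough in $x$, and typically changes sign repeatedly over a stretch of $J=n^2/k^2$ sample points. To be useful, it must resolve the boundary to within $h=n^{3/5}$ sample points. This suggests $K=n^{7/10}$ and the exponent $17/20$. However, exceptional smaller values of $k$ give a clean change of sign. The expected number of these at scale $k$, counted at spacing $h$, is about $\sqrt{hk}/J$. This gives $K=n^{17/25}$ and the exponent $43/50$.

## 4. Attaining the rates from the data

The risk of $\hat C_{\mathbf w}$ over $\mathcal R$ differs by a constant from $\int_{\mathcal R}\psi\,\mathbf 1\{\hat C_{\mathbf w}=2\}$. We replace $\psi$ by a higher-order pilot estimate, in the spirit of the double kernel method of Devroye (1989). Fix an integer $s\ge2$. Let $\kappa$ be a compactly supported Lipschitz kernel that integrates to one and has vanishing moments of orders $1,\dots,s-1$. With $\sigma=n^{-1/(2s+1)}$, put
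$$\tilde\psi(x)=\frac1{n\sigma}\sum_{i=1}^n\xi_i\,\kappa\Big(\frac{x-X_i}\sigma\Big),\qquad\hat{\mathbf w}\in\operatorname*{argmin}_{\mathbf w\in\mathcal W}\int_{\mathcal R}\tilde\psi\,\mathbf 1\{\hat C_{\mathbf w}=2\}.$$

**Theorem 3.** *Assume (A.1) and (A.2), with $s$ continuous derivatives in (A.1). Uniformly over sets $\mathcal W$,*
$$\{\mathbb EL(\hat{\mathbf w})\}^{1/2}\le\Gamma_n(\mathcal W)^{1/2}+O\big(n^{-s/(2s+1)}\log n\big).$$

If (A.3) also holds, it follows that $\mathbb EL(\hat{\mathbf w})/\Gamma_n(\mathcal W)\to1$ for $\mathcal W^\downarrow$ when $s\ge5$, and for the three families of Section 3 when $s\ge4$. With $\mathcal W^+$ and $s=2r$, the regret is $O(n^{-4r/(4r+1)}\log^2n)$. Up to the logarithmic factor, this is the rate that Samworth (2012) obtains with signed weights. Here negative values enter only through the pilot kernel.

**Corollary 4.** *Assume (A.1)–(A.3), with four continuous derivatives, and let $p\le2$. There is an integer $\hat k\in[n^{2/3},n^{4/5}]$, computed from the data alone, for which the $\hat k$-nearest neighbour classifier has regret $o\{\min(\Gamma_n^{\rm ownn},\Gamma_n^{\rm bnn})\}$.*

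This follows from Theorems 2 and 3, since $8/9>43/50>77/90$. It gives the divergence of the regret ratios described in the Introduction.

## Appendix

We first describe how the vote changes with the test point, and approximate it by increments of Brownian motion. The theorems then reduce to questions about Gaussian processes.

Write $\ell=\log n$, $k_0=n^{4/5}$ and $k_*=\lfloor k_0\rfloor$. Statements are for large $n$, and positive constants $c,C$ may depend on the populations and $\mathcal R$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-M})$ for every $M$. Since $L\le1$, we may discard such complements. We ignore the finitely many $x$ at which distances tie.

No argument depends on how a zero vote is resolved. Under (A.3) we may therefore translate, reflect and exchange the classes so that
$$z_1=0,\qquad\mu'(0)>0,\qquad\psi''(0)>0.$$
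As $|\psi|\asymp\operatorname{dist}(\cdot,\mathcal S)$ on $\mathcal R$, the set $E$ on which a classifier disagrees with the Bayes classifier satisfies
$$c\operatorname{Leb}(E)^2\le L\le C\sup_{x\in E}\operatorname{dist}(x,\mathcal S)^2.\tag{3}$$
We call the points of $E$ *errors*.

Let $T_x(u)$ interpolate $\sum_{i\le u}\xi_{(i)}(x)$ linearly between integers, and be constant for $u\ge n$. Each profile defines a probability measure $\nu=-dg$ with mean at most one, and its vote is
$$V_k(x)=\int T_x(kv)\,\nu(dv).$$
Hence $|V_k(x)-V_{k'}(x)|\le|k-k'|$. Let $L_k$ be the corresponding conditional regret. For $g^{\rm bnn}$, discarding $v>\ell^2$ changes votes by at most $ne^{-\ell^2}$. This is negligible throughout, and we do it without comment. Bold symbols collect values at the boundary points, for example $\mathbf T(u)=(T_{z_l}(u))_{l\le p}$, and $|\cdot|$ is the Euclidean norm.

By Bernstein's inequality and a union bound over a grid, w.o.p. every interval $I$ contains
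$$n\bar P(I)+O\big(\ell\sqrt{n\bar P(I)}+\ell^2\big)\tag{4}$$
sample points, where $\bar P$ has density $\bar f$. Given the features, the labels are independent, and at most $n^2$ neighbour orderings occur as $x$ varies. The Hoeffding and Bernstein bounds below therefore hold simultaneously in $x$.

For Brownian motion $W$, we have $|W(s)-W(t)|\le C\ell\sqrt{1+|s-t|}$ for all $|s|,|t|\le n$, w.o.p. The formula for crossing a line gives, for bounded $\lambda$ and $0<a\le\sqrt t$,
$$\mathbb P\{W(s)\ge-a+\lambda s/\sqrt t\text{ for all }0\le s\le t\}\asymp a/\sqrt t.\tag{5}$$

### Preliminary lemmas

**Lemma 5.** *There is $\delta>0$ such that w.o.p. the following hold for all $x\in\mathcal R$, $z\in\mathcal S$ and $0\le u\le n/\ell$. Here $\varsigma=\operatorname{sgn}\mu(x)$ and $r=|x-z|$.*

*(a) If $\operatorname{dist}(x,\mathcal S)\ge\delta$, then $\varsigma T_x(u)\ge cu-C\ell^2$.*

*(b) If $\ell^4/n\le r\le\delta$, then*
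$$cur-C\ell\sqrt{nr}\le\varsigma\{T_x(u)-T_z(u)\}\le Cur+C\ell\sqrt{nr}.$$

*(c) For the two Lipschitz profiles, integers $k\in[n^{2/3}\ell^2,k_0]$ and $r$ as in (b), we have $\varsigma\{V_k(x)-V_k(z)\}\ge ckr$.*

*Proof.* It suffices to treat integer $u$. By (4), the relevant neighbours lie within $o(1)$ of the test point. In (a), each therefore satisfies $\varsigma\mu(X_i)\ge c$, and Hoeffding's inequality applies.

For (b), suppose that $x>z$, the other case being symmetric. The $u$ nearest neighbours form a block of consecutive order statistics, which shifts by $j$ places, say, as the test point moves from $z$ to $x$. The $u$th neighbour distance is 1-Lipschitz. Thus both ends of the neighbour ball move to the right, by amounts summing to $2r$. Each end passes $j+O(1)$ sample points, so (4) gives $j\asymp nr$.

By (4) again, order statistics $j$ places apart are at distance of order $r$. Since $\mu'(z)\neq0$, the conditional mean of $\varsigma\{T_x(u)-T_z(u)\}$ lies between $cur$ and $Cur$ when $\delta$ is small. The difference involves at most $2j$ labels, so Hoeffding's inequality proves (b).

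In (c), the conditional mean is at least $ckr$ by the same calculation. The balls centred at $x$ and $z$ with $X_i$ on their boundaries differ by at most two intervals, of total length $2r$. Hence the rank of each relevant $X_i$ changes by $O(nr)$, and its weight by $O(nr/k)$. There are $O(k\ell^2)$ such points. By Hoeffding's inequality, the centred difference is $O(nr\ell^2/\sqrt k)=o(kr)$. ∎

Put $F_l(x)=\int_{z_l}^x\bar f$ and $b_l=\psi''(z_l)/\{24\bar f(z_l)^3\}$. We omit the subscript when $l=1$.

**Lemma 6.** *The sample can be coupled with independent two-sided standard Brownian motions $W_1,\dots,W_p$ so that, with $G_l(m,j)=W_l(j+m)-W_l(j-m)$, w.o.p.*
$$T_x(u)=G_l\big(u/2,nF_l(x)\big)+u\mu(x)+\{b_l+o(1)\}\frac{u^3}{n^2}+O\Big(\frac{u\ell}{\sqrt n}+n^{0.26}\Big),\tag{6}$$
*uniformly for $l\le p$, $0\le u\le n/\ell$ and $|x-z_l|\le n^{-1/3}$.*

*Proof.* We treat $z_1=0$. The construction uses independent auxiliary variables in disjoint neighbourhoods of the other boundary points. Index the sorted sample so that $X_{[0]}<0<X_{[1]}$, and let $\phi=\mu\circ F^{-1}$ near zero. By (4), $nF(X_{[t]})=t+O(\ell\sqrt{|t|}+\ell^2)$.

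Generate the label $\xi_{[t]}$ and a fair sign $\varepsilon_t$ from the same uniform variable, these uniform variables being independent of each other and of the features. Given the features, $\xi_{[t]}-\varepsilon_t$ has mean $\mu(X_{[t]})$ and second moment $2|\mu(X_{[t]})|$. The latter is $O(N/n)$ if $|t|\le N$ and $n^{2/3}\le N=o(n)$.

By Komlós, Major and Tusnády (1975), the first $n$ partial sums of fair signs can be coupled with Brownian motion so that the maximal error exceeds $C\ell+y$ with probability at most $Ce^{-cy}$. Apply this on each side of zero, and apply Bernstein's inequality to $\xi_{[t]}-\varepsilon_t$. We obtain, w.o.p., for all integers $-N\le a<a'\le N$,
$$\sum_{t=a+1}^{a'}\xi_{[t]}=W(a')-W(a)+\int_a^{a'}\phi(t/n)\,dt+O(N\ell/\sqrt n).\tag{7}$$

Formula (6) is immediate for $u\le n^{1/4}$, so take an integer $u\ge n^{1/4}$ and $N=C(u+n^{2/3})$. The $u$th neighbour distance is $r=\{1+o(1)\}u/\{2n\bar f(0)\}$. The neighbour block has $a'-a=u$, and its end indices are $nF(x\pm r)+O(\ell\sqrt N)$. Its midpoint is therefore
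$$j=nF(x)+\Big\{\frac{\bar f'(0)}{8\bar f(0)^2}+o(1)\Big\}\frac{u^2}n+O(\ell\sqrt N).$$
The integral in (7) equals $u\phi(j/n)+\{\phi''(0)/24+o(1)\}u^3/n^2$. Expanding $\phi$ about $F(x)$ gives the drift in (6), because
$$\frac{\phi'(0)\bar f'(0)}{8\bar f(0)^2}+\frac{\phi''(0)}{24}=b.$$
Finally, replacing $G(u/2,j)$ by $G(u/2,nF(x))$ costs $O\{\ell(u^2/n+\ell\sqrt N)^{1/2}\}$, which is within the stated error. ∎

Let $Z_l$ be the process (1) built from $U_l(u)=G_l(u/2,0)$, and let $\boldsymbol\beta=\mathbf b\int v^3\,\nu(dv)$. Integrating (6) gives, w.o.p., for $1\le k\le n/\ell^3$,
$$\frac{\mathbf V_k}{\sqrt k}=\mathbf Z(\log k)+\{\boldsymbol\beta+o(1)\}\Big(\frac k{k_0}\Big)^{5/2}+O\Big(\ell\sqrt{\frac kn}+\frac{n^{0.26}}{\sqrt k}\Big),\qquad|\mathbf Z(\log k)|\le C\ell.\tag{8}$$

**Lemma 7.** *Fix a profile and $\epsilon\in(0,1/15)$. W.o.p., the following hold for all $k\in[1,n/\ell^3]$.*

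*(a) If $k\ge n^{2/3}$, all errors lie within $C(|\mathbf V_k|/k+n\ell^2/k^2)$ of $\mathcal S$.*

*(b) If $\ell^{-2}\le y\le1$ and $|\mathbf V_k|\ge yk/\sqrt{k_0}+n^{0.3}\ell^2$, then $L_k\ge cy^2/k_0$.*

*(c) If $k\le n^{2/3-\epsilon}$ or $k\ge k_0\ell$, then $L_k\ge c/k_0$.*

*Proof.* Integrating Lemma 5(a) and (b) against $\nu$ gives (a). It also shows, in the setting of (b), that the vote has one sign on $\{x:\ell^4/n\le|x-z|\le cy/\sqrt{k_0}\}$ for some $z\in\mathcal S$. Half of this set consists of errors, so (3) proves (b). For $k\ge k_0\ell$, the drift dominates in (8), and (b) applies with $y=1$.

Now let $k\le n^{2/3-\epsilon}$, condition on features satisfying (4), and put $I=[n^{-1/3},2n^{-1/3}]$. For $x\in I$, the vote uses $O(n^{2/3-\epsilon}\ell^2)$ labels, each with mean $O(n^{-1/3})$. The sum of the squared means tends to zero. Their joint law is therefore within $o(1)$ in total variation of that of fair signs.

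For fair signs, the vote is symmetric, has variance at least $w_1(k)^2\ge0.36$, and has kurtosis at most 3. The Paley–Zygmund inequality shows that it is at most $-0.3$ with probability at least $3/32$. Hence $V_k(x)\le-0.3$ with conditional probability at least $1/12$.

Cut $I$ into $2\lceil n^{\epsilon/2}\rceil$ equal pieces. Votes on alternate pieces use disjoint sets of labels. By Hoeffding's inequality, w.o.p. $V_k\le-0.3$ on at least $1/50$ of $I$. A union bound over $k\in\frac15\mathbb N$, the Lipschitz bound in $k$, and (3) give $L_k\ge cn^{-2/3}$ for all real $k$ in this range. ∎

By (8) and Lemma 7(a), for each profile,
$$\mathbb EL_{k_*}\le C/k_0,\qquad\text{and}\qquad L_{k_*}\le C\ell^2/k_0\ \text{ w.o.p.}\tag{9}$$

**Lemma 8.** *The exponent $\theta$ equals $1/2$ for $g^{\rm nn}$ and $3/16$ for $g^{\rm bnn}$, and $1/4\le\theta^*\le5/12$. For each profile, as $T\to\infty$ and $y\to0$,*
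$$\mathbb P(Z>y\text{ on }[0,T])=e^{-\{\theta+o(1)\}T}.$$

*Proof.* The value $1/2$ follows from the arcsine law. FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) show that a power series with independent standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability of order $\epsilon^{3/8}$. At the argument $\tanh(t/2)$, the normalised series is stationary with correlation $\operatorname{sech}(t/2)$. The interval corresponds to one of length $2\log(1/\epsilon)+o(1)$, which gives $3/16$.

For $a<a'$ and independent standard exponential variables $E_1,E_2$, let
$$r_{a,a'}(t)=\frac{a'e^{-at}-ae^{-a't}}{a'-a}=\mathbb P(E_1/a+E_2/a'>t).$$
This decreases in each parameter, so $r_{5/6,5/2}\le r_{1/2,5/2}\le r_{1/2,3/2}$. The middle function is the second correlation in (2). The last belongs to normalised integrated Brownian motion in logarithmic time, which has exponent $1/4$ [Sinai (1992); see Aurzada and Dereich (2013) for this form]. The first is the last with time multiplied by $5/3$. Slepian's inequality gives the bounds on $\theta^*$.

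For the final claim, shift $U$ by the function $f$ with $f'(u)=A|y|u^{-1/2}\mathbf 1\{1/4\le u\le e^T\}$. For a suitable constant $A$, this raises $Z$ by at least $|y|$ on $[0,T]$, and $\|f'\|_2^2=o(T)$. The Cameron–Martin formula and Hölder's inequality give, for $q>1$,
$$\mathbb P(U+f\in\cdot)\le\mathbb P(U\in\cdot)^{1-1/q}e^{(q-1)\|f'\|_2^2/2}.$$
Use this to compare the levels $-|y|$ and $0$, and the levels $0$ and $|y|$. Then let $q\to\infty$. ∎

### Proof of Theorem 1

Write $\zeta_k(x)=T_x(k)/\sqrt k$ for integer $k$. The votes from $\mathcal W^\downarrow$ are, up to scale, the nonzero nonnegative combinations of the $\zeta_k$ with $k\le n/\ell^3$.

*Step 1: Upper bound for $\mathcal W^\downarrow$.* Let $K\in[n^{3/5},n^{13/20}]$. Suppose that the convex hull of $\{\boldsymbol\zeta_k:K\le k\le k_0/\ell+1\}$ does not contain the ball of radius $1/\ell$ about the origin. Then some unit vector $v$ has $v^T\boldsymbol\zeta_k\le1/\ell$ for all these $k$.

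By (8), the nearest point $v'$ in a fixed $\ell^{-2}$-net of the sphere satisfies $v'^T\mathbf Z\le C/\ell$ on $[\log K,\log(k_0/\ell)]$. The net has $O(\ell^{2p})$ points, and each $v'^T\mathbf Z$ is distributed as $Z$. By Lemma 8, our supposition has probability at most $n^{o(1)}(K/k_0)^{1/2}$, uniformly in $K$.

Otherwise, since $|\boldsymbol\zeta_{k_*}|\le C\ell$, there are $c_k\ge0$ with $\sum c_k\le C\ell^2$ such that $Q=\zeta_{k_*}+\sum c_k\zeta_k$ vanishes on $\mathcal S$. By Lemma 5(a), this vote makes no errors at distance $\delta$ or more from $\mathcal S$. At distance $r\in[\ell^4/n,\delta]$, Lemma 5(b) gives
$$\varsigma Q(x)\ge c\sqrt{k_0}\,r-C\ell^3\sqrt{nr/K}.$$
Thus all errors lie within $C\ell^6n^{1/5}/K$ of $\mathcal S$. The minimal conditional regret $L^*$ therefore satisfies
$$\mathbb P\big(L^*>C\ell^{12}n^{2/5}K^{-2}\big)\le n^{o(1)}(K/k_0)^{1/2}.$$
Sum over dyadic values of $K$, using (9) for larger values of $L^*$. This gives
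$$\mathbb EL^*\le n^{-9/10+o(1)}+n^{o(1)}\sum_KK^{-3/2}=n^{-9/10+o(1)}.$$

*Step 2: Upper bound for $\mathcal W^+$.* Let $k=\lfloor n^{3/4}\rfloor$ and $\chi_i(x)=\{T_x(ik)-T_x((i-1)k)\}/\sqrt k$ for $1\le i\le\ell^2$. By (6), the vectors $\boldsymbol\chi_i$ are within $o(1)$ of independent standard normal vectors. For a given unit vector, the projections of these normal vectors are all at most 2 with probability $O(e^{-c\ell^2})$. The net argument now shows that the convex hull of the $\boldsymbol\chi_i$ contains the unit ball w.o.p.

Hence some $Q=\zeta_{k_*}+\sum c_i\chi_i$, with $c_i\ge0$ and $\sum c_i\le C\ell$, vanishes on $\mathcal S$. It makes no errors at distance $\delta$ or more, because $|\chi_i|\le\sqrt k$. At distance $r\in[\ell^4/n,\delta]$,
$$\varsigma Q(x)\ge\big(c\sqrt{k_0}-C\ell^3\sqrt k\big)r-C\ell^2\sqrt{nr/k}.$$
All errors lie within $C\ell^4n^{-11/20}$ of $\mathcal S$, so the regret is $o(n^{-1})$.

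*Step 3: An unfavourable event.* For the lower bound, we construct one positive function that has a substantial positive inner product with every relevant $\zeta_k$. Put
$$h=n^{3/5}\ell^{-2},\qquad K=h\ell^{-40},\qquad I=\{x:-h\le nF(x)<0\}.$$
A positive vote on $I$ is an error. Let $\langle\cdot\rangle$ denote the $\bar P$-average over $I$. W.o.p., on $I$ we have $\zeta_k>0$ for $k>k_0\ell$ and $|\zeta_k|\le\ell^3$ for $k\le k_0\ell$. This follows from (6) for $k\ge h$, and from Hoeffding's inequality for $k<h$.

Let $\tilde U(t)=G(t,-h/2)$. This is odd in $t$, and is a Brownian motion of variance $2t$ for $t\ge0$. Direct integration gives
$$\frac1h\int_{-h}^0G(k/2,j)\,dj=\frac1h\int_{|k-h|/2}^{(k+h)/2}\tilde U(t)\,dt.\tag{10}$$
By Lemma 8, the event
$$\mathcal E=\{\tilde U(t)\ge\sqrt t/\ell\text{ for }h\ell^{-2}\le t\le k_0\ell\}$$
has probability $n^{-1/10+o(1)}$. Values $t<h\ell^{-2}$ enter (10) only when $k\sim h$, and contribute $O(\sqrt h\,\ell^{-2})$. On $\mathcal E$, therefore, (10) is at least $c\ell^{-1}\min(k/\sqrt h,\sqrt k)$.

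For $K\le k\le k_0\ell$, both $k\mu(x)=O(kh/n)$ and the error in (6) are of smaller order than this, and the cubic term is positive. Thus, on $\mathcal E$,
$$\langle\zeta_k\rangle\ge c\ell^{-1}\min(\sqrt{k/h},1),\qquad K\le k\le k_0\ell.\tag{11}$$

*Step 4: Small values of $k$.* We claim that w.o.p., for all $k,k'\le h$ and $M=\max(k,k',K)$,
$$\langle\zeta_k\rangle\ge-\ell^8\sqrt{M/h},\qquad\langle\zeta_k\zeta_{k'}\rangle\ge\sqrt{\frac{\min(k,k')}{\max(k,k')}}-\ell^8\sqrt{M/h}.\tag{12}$$
Given features satisfying (4), the relevant labels have means $O(h/n)$. The conditional expectations of the two averages are thus $O(n^{-0.1})$ and $\{\min(k,k')/\max(k,k')\}^{1/2}+O(n^{-0.1})$. Truncating each $\zeta$ at $\pm\ell^3$ changes these negligibly, and w.o.p. leaves the averages unchanged.

Cut $I$ into $\lceil h/M\rceil$ intervals of equal $\bar P$-measure. The integrands at $x$ use only labels within $CM/n$ of $x$. The intervals can therefore be split into a bounded number of groups, with independent contributions within each group. Hoeffding's inequality bounds the deviations by $C\ell^7\sqrt{M/h}$ w.o.p., proving (12).

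*Step 5: Conclusion.* Define
$$\omega=1+\ell^{-11}\sum_{i\ge0:\,2^i\le K}\zeta_{2^i}.$$
The sum has at most $\ell$ terms, so $1/2\le\omega\le3/2$ on $I$. On $\mathcal E$, (11), (12) and the bound $|\zeta_k|\le\ell^3$ give
$$\langle\zeta_k\omega\rangle\ge(c\ell^{-1}-\ell^{-2})\min(\sqrt{k/h},1),\qquad K\le k\le k_0\ell.$$
For $k<K$, some $2^i$ lies in $(k/2,k]$, so (12) gives
$$\langle\zeta_k\omega\rangle\ge-\ell^{-12}+\ell^{-11}(2^{-1/2}-\ell^{-11}).$$
Hence $\langle\zeta_k\omega\rangle\ge\ell^{-22}$ for every $k\le k_0\ell$.

Take any vote $\sum c_k\zeta_k$ from $\mathcal W^\downarrow$. Let $Q$ be its part with $k\le k_0\ell$, and let $a$ be the sum of the coefficients in $Q$. If $a=0$, all points of $I$ are errors. Otherwise,
$$a\ell^{-22}\le\langle Q\omega\rangle\le\tfrac32a\ell^3\langle\mathbf 1\{Q>0\}\rangle.$$
The rest of the vote is nonnegative, so errors occupy a fraction at least $\ell^{-26}$ of $I$. By (3), $L^*\ge n^{-4/5+o(1)}$ on an event of probability $n^{-1/10+o(1)}$. ∎

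### Proof of Theorem 2

The exceptional values of $k$ are supplied by the following lemma. For $0\le j\le m$, put
$$H_m^\pm(j)=\pm\{G(m,\pm j)-G(m,0)\}.$$
These two processes use disjoint increments of $W$, and are independent Brownian motions of variance $2j$. Up to time $j$, they use only increments on $\{t:||t|-m|\le j\}$.

**Lemma 9.** *Call $m\ge J$ clean if $|G(m,0)|\le1$ and $\operatorname{sgn}(j)G(m,j)\ge1$ for $1\le|j|\le J$. For all large $J$ and all $N\ge K>0$,*
$$\mathbb P\{[K,N]\text{ contains no clean point}\}\le C(\sqrt K+J\log^{19}J)/\sqrt N.$$

*Proof.* We first bound the probability $\rho$ that $[2J,3J]$ contains a clean point. For integers $m$ in this interval, let $A_m(s)$ be the event that $H_m^+\ge2$ and $H_m^-\ge2$ on $[1,s]$. By (5), $\mathbb P\{A_m(s)\}\asymp1/s$ for $1\le s\le J$. We claim that, with $s=|m-m'|\ge1$,
$$\mathbb P\{A_m(J)\cap A_{m'}(J)\}\le C(\log J)^2/(sJ).\tag{13}$$
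This is clear for $s=1$. For $s\ge2$, the events $A_m(s/2)$ and $A_{m'}(s/2)$ are independent, with joint probability $O(s^{-2})$. This settles the case $s>J/4$.

If $2\le s\le J/4$, then both values $H_m^\pm(2s)$ are at most $\sqrt s\log J$, except with probability $O(J^{-2})$. On $A_m(J)$, the increments of both processes from time $2s$ must then stay above $-\sqrt s\log J$ until time $J$. That event has probability $O\{(s/J)\log^2J\}$, and is independent of $A_m(s/2)\cap A_{m'}(s/2)$. This proves (13).

The number of $m$ for which $A_m(J)$ occurs thus has mean at least $c$ and second moment at most $C\log^3J$. It is positive with probability at least $c\log^{-3}J$. Put $\lambda^2=32\log\log J$. Except with probability $2\log^{-4}J$, we also have $|G(m,0)-G(J,0)|\le\lambda\sqrt J$ for all $m\in[J,3J]$.

These events depend only on increments outside $[-J,J]$, and are independent of $G(J,0)\sim N(0,2J)$. Condition on those increments and choose the first successful $m$. Then $|G(m,0)|\le1$ with probability at least $cJ^{-1/2}e^{-\lambda^2/2}$, in which case $m$ is clean. Hence $\rho\ge cJ^{-1/2}\log^{-19}J$.

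Now let $\tau_1$ be the first zero of $G(\cdot,0)$ after $K$, and let $\tau_{i+1}$ be the first after $\tau_i+4J$. Apply the strong Markov property to $(W(t),W(-t))_{t\ge0}$. Since $G(\tau_i,0)=0$, the field $\{G(\tau_i+m,j):|j|\le m\}$ is a copy of the original field, independent of the past.

Let $M$ be the first $i$ for which $[\tau_i+2J,\tau_i+3J]$ contains a clean point. Then $\mathbb EM=1/\rho$, and $\{M\ge i\}$ is independent of $\tau_{i+1}-\tau_i$. By the arcsine law, the first zero $\tau$ of Brownian motion after time $a$ satisfies $\mathbb P(\tau>t)\le\sqrt{a/t}$, and so $\mathbb E\min(1,\tau/N)\le2\sqrt{a/N}$. Subadditivity of $\min(1,\cdot)$ gives
$$\mathbb P(\tau_{M+1}>N)\le2\sqrt{K/N}+4\rho^{-1}\sqrt{J/N},$$
which proves the lemma. ∎

In the upper bounds below, $L^*$ is the minimum of $L_k$ over the integers in $[n^{2/3},k_0]$. The lower bounds cover all real $k\in[1,n/\ell^3]$. This also proves the last assertion of the theorem.

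*Step 1: Upper bound for $g^{\rm nn}$ when $p=1$.* For $h\in[n^{0.57},n^{0.6}]$, put
$$K=n^{4/5}h^{-1/5},\qquad J=\ell^4n^2/K^2,\qquad N=\sqrt{nh}/\ell^2.$$
Then $h\ll J\ll K\ll N$ and $J/\sqrt h=\ell^4\sqrt K$. Apply Lemma 9 after rescaling time by $h$. Except with probability $C\ell^{23}\sqrt{K/N}$, some $m\in[K,N]$ satisfies
$$|G(m,0)|\le\sqrt h,\qquad\operatorname{sgn}(j)G(m,j)\ge\sqrt h\quad\text{for }h\le|j|\le J.$$
Take $k=\lceil2m\rceil$. By (6) and Lemma 7(a), all errors lie within
$$C(\sqrt h/K+h/n+n\ell^2/K^2)=o(J/n)$$
of zero. For $h\le n|F(x)|\le J$, apply (6) with $u=2m$. The term $u\mu(x)$ has the correct sign and dominates the cubic term, since $u^2/n=o(h)$. The error term is $o(\sqrt h)$. Thus $x$ is not an error, and $L_k\le C(h/n)^2$. We have shown that
$$\mathbb P\{L^*>C(h/n)^2\}\le C\ell^{24}n^{3/20}h^{-7/20}.$$
Summing over dyadic $h$, and using (9) for larger values of $L^*$, gives $\mathbb EL^*\le C\ell^{26}n^{-43/50}$.

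*Step 2: Lower bound for $g^{\rm nn}$ when $p=1$.* Now put
$$h=n^{3/5},\qquad K=n^{17/25}\ell^{-4},\qquad J=n^2/K^2,\qquad\Lambda=\sqrt h\,\ell^2.$$
Suppose that $L_k\le c_0/k_0$ for some $k\in[n^{0.66},2K]$, where $c_0$ is small. By (3), every interval near zero whose image under $nF$ has length $h$ contains a point that is not an error. For each $j\in[0,J]$, apply (6) at such a point with $nF(x)\in(j,j+h)$, and at one with $nF(x)\in(-j-h,-j)$.

Use $k/n\le2/\sqrt J$, and round $k/2$ down to $m\in h\mathbb N$. The modulus of continuity of $W$ then gives
$$\pm G(m,\pm j)\ge-\Lambda-Cj/\sqrt J,\qquad0\le j\le J.\tag{14}$$
Let $\mathcal F$ be the event that (14) holds for some $m\in h\mathbb N\cap[n^{0.66}/3,K]$.

For fixed $m$, (14) implies $|G(m,0)|\le\Lambda$ and $H_m^\pm(j)\ge-2\Lambda-Cj/\sqrt J$ on $[0,J]$. By (5), the last two conditions have joint probability $O(\Lambda^2/J)$. Given the increments of $W$ outside $[-m+J,m-J]$, the variable $G(m,0)$ is normal with variance $2(m-J)\ge m$. Therefore
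$$\mathbb P(\mathcal F)\le\sum_m\frac{C\Lambda^3}{J\sqrt m}\le\frac{C\ell^6\sqrt{hK}}J=C\ell^{-4}.$$

By scaling, $\mathcal E_1=\{G(m,0)\ge3\sqrt K\text{ for }K\le m\le2K\}$ has a fixed positive probability. Thus $\mathbb P(\mathcal E_1\setminus\mathcal F)\ge c$, and this event depends only on $W$ restricted to $[-2K,2K]$. It is independent of
$$\mathcal E_2=\Big\{G(m,0)-G(2K,0)\ge-\sqrt K+\frac{4(m-2K)}{\ell\sqrt{k_0}}\ \text{ for }2K\le m\le k_0\ell\Big\},$$
which has probability at least $c\{K/(k_0\ell)\}^{1/2}$ by (5).

On $\mathcal E_1\cap\mathcal E_2$, we have $G(k/2,0)\ge\sqrt K+2k/(\ell\sqrt{k_0})$ for $2K\le k\le k_0\ell$. By (6) and $b>0$, Lemma 7(b) applies to these $k$ with $y=1/\ell$. The complement of $\mathcal F$ deals with $n^{0.66}\le k\le2K$, and Lemma 7(c) deals with all other $k$. Hence
$$\Gamma_n^{\rm nn}\ge\frac c{\ell^2k_0}\Big(\frac K{k_0\ell}\Big)^{1/2}=c\,\ell^{-9/2}n^{-43/50}.$$

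*Step 3: The Lipschitz profiles when $p=1$.* Suppose that $V_k(0)=0$ for some real $k\in[n^{2/3}\ell^2,k_0/\ell]$. Then $|V_{\lceil k\rceil}(0)|\le1$, and Lemma 5(a) and (c) give $L^*\le Cn^{-4/3}$.

Otherwise $V_k(0)$ has one sign on this range. By (8), either $Z$ or $-Z$ then exceeds $-1/\ell$ throughout a fixed interval of length $\{2/15+o(1)\}\ell$. Lemma 8 and (9) give $\mathbb EL^*\le n^{-4/5-2\theta/15+o(1)}$.

Conversely, fix a small $\epsilon>0$. With probability $n^{-\theta(2/15+\epsilon)+o(1)}$, we have $Z(\log k)>1/\ell$ for all $k\in[n^{2/3-\epsilon},k_0\ell]$. The drift in (8) is positive, so Lemma 7(b) then applies throughout this range with $y=\ell^{-2}$. Lemma 7(c) covers the remaining $k$. Letting $\epsilon\downarrow0$ completes (i).

*Step 4: The cases with no gain in rate.* Suppose that $p\ge3$, or that $p=2$ and the profile is Lipschitz. The upper bound is (9). For the lower bound, write $k=k_0e^t$ and shift the time origin of $\mathbf Z$ accordingly.

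Choose $A$ so large that $|\boldsymbol\beta|e^{2A}\ge8$ and, with probability at least $3/4$,
$$|\mathbf Z(t)|\le\tfrac12|\boldsymbol\beta|e^{5t/2}\qquad\text{for all }t\ge A.\tag{15}$$
This is possible by stationarity and Markov's inequality on unit intervals.

By (2) and Kolmogorov's continuity theorem, $\mathbf Z$ is Hölder continuous of some order $\alpha>1/p$. We may take $\alpha=0.4$ when $p\ge3$, and $\alpha=0.6$ otherwise. On any unit interval $I\subset(-\infty,A]$, the Hölder constant of $\mathbf Q(t)=\mathbf Z(t)+\boldsymbol\beta e^{5t/2}$ has expectation at most $C$.

Choose $\gamma>0$ with $p(1-\gamma)-1/\alpha\ge\gamma$, and let $r\le1$. If the Hölder constant is at most $r^{-\gamma}$ and $\min_I|\mathbf Q|\le r$, then $|\mathbf Q|\le2r^{1-\gamma}$ somewhere on a grid of spacing $r^{1/\alpha}$. Since $\mathbf Q(t)$ has a bounded density,
$$\mathbb P\big(\min_I|\mathbf Q|\le r\big)\le Cr^\gamma+Cr^{p(1-\gamma)-1/\alpha}\le Cr^\gamma.$$
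Summing over unit intervals shows that, except with probability $C(y^\gamma+\ell n^{-0.02\gamma})$,
$$|\mathbf Q(t)|\ge2ye^{t/2}+n^{-0.02}\qquad\text{for }-\ell\le t\le A.\tag{16}$$
For a small fixed $y$, (15) and (16) hold together with probability at least $1/2$. By (8), Lemma 7(b) then applies to every $k\in[n^{0.66},k_0\ell]$. Together with Lemma 7(c), this gives the lower bound $c/k_0$.

*Step 5: Upper bound for $g^{\rm nn}$ when $p=2$.* Put $s=k_0/k$. By time inversion, $\mathbf B(s)=\sqrt{k_0}\,\mathbf U(k)/k$ is a standard planar Brownian motion. By (6),
$$\sqrt{k_0}\,\mathbf T(k)/k=\mathbf B(s)+\{\mathbf b+o(1)\}s^{-2}+O(n^{-0.09}+sn^{-0.14}).\tag{17}$$
Recall that planar Brownian motion started at modulus $a\in(r,R)$ reaches modulus $R$ before $r$ with probability
$$\log(a/r)/\log(R/r).\tag{18}$$

Lemma 7(a) and (17) give $k_0L^*\le C(D^2+n^{-0.18})$ w.o.p., where
$$D=\min_{1\le s\le n^{0.05}}\{|\mathbf B(s)|+s^{-2}\}.$$
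Let $1/\ell\le y\le1$. If $D>2y$, then $\mathbf B$ avoids the disc of radius $y$ during $[y^{-1/2},n^{0.05}]$. Apply (18) with $R=n^{0.01}$, and note that the mean exit time from the disc of radius $R$ is at most $R^2/2$. Given $\mathbf B(y^{-1/2})$, the probability of avoidance is at most
$$C\{1+\log_+(|\mathbf B(y^{-1/2})|/y)\}/\ell.$$
It follows that $\mathbb P(D>2y)\le C\{1+\log(1/y)\}/\ell$. Since $D\le|\mathbf B(1)|+1$, the conditional bound with $y=1$ also gives $\mathbb E(D^2\mathbf 1\{D>2\})\le C/\ell$. Integrating over $y$ yields $\mathbb ED^2\le C/\ell$.

*Step 6: Lower bound for $g^{\rm nn}$ when $p=2$.* By Lemma 7(b) and (c), it suffices to show that, with probability at least $c/\ell$, the modulus of (17) exceeds $1+sn^{-0.1}\ell^2$ for all $s\in[1/\ell,n^{0.14}]$. Put $A=|\mathbf b|+3$. The following three conditions together are sufficient:

1. The first coordinate of $\mathbf B(s)$ is at least $2-b_1/(2s^2)$ on $(0,1]$, and $|\mathbf B(1)|\ge2A$.
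2. We have $|\mathbf B|>A$ on $[1,n^{0.09}]$, and $|\mathbf B(n^{0.09})|\ge n^{0.044}$.
3. We have $|\mathbf B|>n^{0.042}$ on $[n^{0.09},n^{0.14}]$.

The first has a fixed positive probability, because $b_1>0$ and Wiener measure has full support. W.o.p., $\mathbf B$ does not reach modulus $n$ by time $n^{0.14}$. Also, $\mathbb P\{|\mathbf B(n^{0.09})|<n^{0.044}\}\le n^{-0.002}$. Thus (18), with $R=n$, shows that the first two conditions hold together with probability at least $c/\ell$. By the Markov property and (18), the third then has conditional probability at least $0.002-o(1)$. ∎

### Proof of Theorem 3

Let $\Delta=\sup_{\mathcal R}|\tilde\psi-\psi|$, and let $\mathbf w^\circ$ minimise $L$ over $\mathcal W$. By the definition of $\hat{\mathbf w}$ and (3),
$$L(\hat{\mathbf w})-L(\mathbf w^\circ)\le\Delta\operatorname{Leb}\{x\in\mathcal R:\hat C_{\hat{\mathbf w}}(x)\ne\hat C_{\mathbf w^\circ}(x)\}\le C\Delta\{L(\hat{\mathbf w})^{1/2}+L(\mathbf w^\circ)^{1/2}\}.$$
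Hence $L(\hat{\mathbf w})^{1/2}\le L(\mathbf w^\circ)^{1/2}+C\Delta$.

A Taylor expansion shows that the bias of $\tilde\psi$ is $O(\sigma^s)$ uniformly on $\mathcal R$. Bernstein's inequality on a grid of spacing $1/n$, together with the Lipschitz property of $\kappa$, bounds its stochastic error by $C\ell/\sqrt{n\sigma}$ w.o.p. Since $\Delta\le C/\sigma$ always, we have $\mathbb E\Delta^2=O(\ell^2n^{-2s/(2s+1)})$. Minkowski's inequality completes the proof. ∎
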